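# Tight approximation thresholds for omnichannel assortment optimization with limited shelf space

Claude

*Autonomous unpublished manuscript*

**Keywords:** Retailing; Omnichannel; Assortment optimization; Approximation algorithms; Hardness of approximation

## Abstract

A retailer with many outlets must fill each limited shelf while anticipating the customers who move between outlets. We study this problem under the multichannel attraction model (MAM), with a shelf-space constraint in every channel and the number of channels part of the input. We determine its approximation threshold, that is, the supremum of the profit ratios that can be guaranteed in polynomial time. Unless P = NP, the threshold is exactly 1/4 in general, and exactly 1/2 if customers switch only between online and physical channels.

Both values are cases of one formula. For example, suppose that unit profits do not depend on the channel and that no channel converts more than a fraction $\sigma\ge0.3$ of its own customers. For arbitrary switching patterns, the threshold is then $1-\sigma$ if $\sigma\le1/2$ and $1/(4\sigma)$ otherwise.

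We also treat a single online store linked to a chain of physical stores. Under the Exponential Time Hypothesis its threshold is $1/(1+\sigma)$, provided that $\sigma\ge1/2$ and that switching recovers at most a fraction $\sigma$ of the profit on a missing product.

## 1. Introduction

Limited shelf space is a central reason to plan retail channels jointly. No store can carry the whole catalog, but a customer who misses a product in one outlet may buy it in another. The value of a shelf position therefore depends on the whole network. It rises when other outlets send customers to it, and falls when those outlets keep their customers by offering substitutes.

Vasilyev, Maier, & Seifert (2023) introduced the multichannel attraction model (MAM) to describe these effects. They formulated the two-channel assortment problem as a mixed integer linear program and defined the choice model for any number of channels. They stressed the practical importance of shelf-space constraints, proved that such constraints make the problem NP-hard, and proposed approximation schemes as a research direction. Their hardness proof uses a single channel and a reduction from the knapsack problem. It leaves open how much difficulty is created by the interaction between channels.

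We answer this question for networks of arbitrary size. For the shelf-space-constrained MAM, we give a polynomial-time algorithm that earns a fraction $1/4-\varepsilon$ of the optimal profit, and we prove that guaranteeing $1/4+\varepsilon$ is NP-hard. More generally, we express the threshold through the number of channel formats and the highest conversion rate of a channel. The general formula requires a bound on the profit that switching can recover, and this requirement disappears when conversion rates are unrestricted. We also obtain matching bounds for one online store and many physical stores, under the Exponential Time Hypothesis (ETH) and on a stated range of parameters. To our knowledge, neither a constant guarantee nor an inapproximability bound was previously known for this problem.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 states the main theorem, whose algorithmic and hardness parts are developed in Sections 5 and 6. Section 7 treats a chain of stores, and Section 8 concludes. The proofs are in the appendices.

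## 2. Theoretical background and related literature

### 2.1. Choice models and omnichannel assortment optimization

The MAM extends the general attraction model of Gallego, Ratliff, & Shebalov (2015), and it is a mixture with one customer type per channel. Mixtures are usually difficult to optimize. The assortment problem is NP-hard for two multinomial logit segments (Rusmevichientong, Shmoys, Tong, & Topaloglu, 2014). With an unbounded number of segments, it has no constant-factor approximation under a standard complexity assumption (Désir, Goyal, & Zhang, 2022). Our results show that the MAM escapes this barrier.

For the unconstrained MAM, Vasilyev et al. (2023) note that the analysis of Berbeglia & Joret (2020) gives revenue-ordered assortments the ratio $1/(1+\ln(r_{\max}/r_{\min}))$. This ratio is not constant, and those assortments may violate shelf limits. Vasilyev, Maier, & Seifert (2025) extend the model to an online store with a network of physical stores and add inventory decisions. Dzyabura & Jagabathula (2018) and Lo & Topaloglu (2022) study a different interaction, in which store displays change online preferences.

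### 2.2. Related techniques

Our relaxation uses the bounds of McCormick (1976) for products of variables. We solve it by the repeated-play method of Freund & Schapire (1999), using the regret bound of Zinkevich (2003) and a trimmed dynamic program (see Woeginger, 2000). The rounding extends the familiar random assignment for directed cuts.

The NP-hardness proof uses a coordinate gadget in the style of Feige (1998). Pairwise independence as a source of hardness was developed by Austrin & Mossel (2009). Acyclic digraphs without directed cuts substantially above one quarter of their arcs were studied by Alon, Bollobás, Gyárfás, Lehel, & Scott (2007). We obtain a weighted version through a binary-tree averaging argument of the kind used by Drucker (2013).

The ETH proof uses birthday repetition (Aaronson, Impagliazzo, & Moshkovitz, 2014). It adapts the entropy approach to densest subgraphs of Braverman, Ko, Rubinstein, & Weinstein (2017); see also Manurangsi (2017). Its last step is the leftover hashing calculation of Impagliazzo, Levin, & Luby (1989).

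## 3. Multichannel attraction model with limited shelf space

### 3.1. Model formulation

Let $\mathcal C$ be a set of $K$ channels and $\mathcal N$ a set of $n$ products. Channel $c$ offers $S_c\subseteq\mathcal N$ and is the home channel of $\Lambda^{(c)}$ customers.

For these customers, $v_0^{(c)}>0$ is the no-purchase attractiveness and $v_j^{(c)}$ is the attractiveness of product $j$. If $j$ is missing, $u_{dj}^{(c)}$ is the weight of seeking it in channel $d\ne c$, and $w_j^{(c)}$ is the weight of seeking it at another retailer. With $u_j^{(c)}=\sum_{d\ne c}u_{dj}^{(c)}$, the model requires $u_j^{(c)}+w_j^{(c)}\le v_j^{(c)}$. Put
$$D_c(S)=v_0^{(c)}+\sum_{j\in S}v_j^{(c)}+\sum_{j\notin S}\big(u_j^{(c)}+w_j^{(c)}\big).$$
A customer of $c$ buys $j\in S_c$ at home with probability $v_j^{(c)}/D_c(S_c)$. She buys $j\in S_d\setminus S_c$ in channel $d$ with probability $u_{dj}^{(c)}/D_c(S_c)$. This is the model in Appendix A of Vasilyev et al. (2023).

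A sale of $j$ in channel $c$ earns $r_{cj}$. The assortment $S_c$ is feasible if $\sum_{j\in S_c}s_{cj}\le L_c$, where $s_{cj}$ is the space that $j$ occupies. All data are nonnegative rationals. Define
$$Y_c(S)=\frac{D_c(\emptyset)}{D_c(S)},\qquad a_{cj}=\frac{\Lambda^{(c)}r_{cj}v_j^{(c)}}{D_c(\emptyset)},\qquad b_{cdj}=\frac{\Lambda^{(c)}r_{dj}u_{dj}^{(c)}}{D_c(\emptyset)}.$$
Writing $z_{cj}=\mathbb 1_{j\in S_c}$, the expected profit of $\mathbf S=(S_c)_{c\in\mathcal C}$ is
$$\Pi(\mathbf S)=\sum_{c,j}a_{cj}Y_c(S_c)z_{cj}+\sum_{c\ne d,\,j}b_{cdj}Y_c(S_c)(1-z_{cj})z_{dj}.\tag{1}$$
We denote its maximum over feasible assortments by OPT.

### 3.2. Model discussion

We classify instances by three parameters. Each has a value that imposes no restriction.

**Formats.** An instance has $k$ formats if it comes with a partition of the channels into $k$ classes, with no switching inside a class. A format may contain any number of channels. For example, $k=2$ describes online and physical outlets when customers switch only between the two kinds. We write $k=\infty$ for arbitrary switching patterns.

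**Conversion.** An instance has conversion bound $\sigma\in(0,1]$ if, under every feasible assortment, each customer type buys at home with probability at most $\sigma$. Every instance has conversion bound 1. Since $1-Y_c(S)\le\sum_{j\in S}v_j^{(c)}/D_c(S)$, all feasible assortments satisfy
$$\beta\le Y_c(S)\le1,\qquad\text{where }\beta=1-\sigma.\tag{2}$$

**Diversion.** An instance has diversion bound $\theta$ if
$$\sum_{d\ne c}r_{dj}u_{dj}^{(c)}\le\theta\,r_{cj}v_j^{(c)}\qquad\text{for all }c,j.\tag{3}$$
Thus $\theta$ limits the share of a missing product's profit that switching can recover. We write $\theta=\infty$ for no restriction. If unit profits do not depend on the channel, (3) holds with $\theta=1$. The random instances in Section 5 of Vasilyev et al. (2023) satisfy it with $\theta=3/4$.

## 4. Assortment optimization problem

For an integer $k\ge2$, define
$$\tau_k(\sigma)=\max_{m\in\{1,\dots,k\}}\frac mk\Big(1-\sigma\frac{m-1}{k-1}\Big).$$
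Also define
$$\tau_\infty(\sigma)=\max_{0\le p\le1}p(1-\sigma p)=\begin{cases}1-\sigma,&\sigma\le1/2,\\ 1/(4\sigma),&\sigma\ge1/2,\end{cases}\qquad\theta^*(\sigma)=\sigma\,\frac{1+\sqrt\sigma}{1-\sqrt\sigma},$$
with $\theta^*(1)=\infty$.

**Theorem 1.** *Fix $k\in\{2,3,\dots,\infty\}$, a rational $\sigma\in(0,1]$ and $\theta\in(0,\infty]$. Consider instances with $k$ formats, conversion bound $\sigma$, diversion bound $\theta$ and any number of channels. Let $\varepsilon>0$.*

*(a) If $\theta\le\theta^*(\sigma)$, a deterministic algorithm finds feasible assortments with profit at least $(1-\varepsilon)\tau_k(\sigma)\,\mathrm{OPT}$, in time polynomial in the input size and $1/\varepsilon$.*

*(b) Guaranteeing profit $(\tau_k(\sigma)+\varepsilon)\,\mathrm{OPT}$ is NP-hard. This holds even if every shelf holds one product and every product has the same unit profit in all channels.*

With $\sigma=1$ and $\theta=\infty$, the theorem gives the threshold $1/4$ for the unrestricted problem and $1/2$ for two formats. Table 1 lists further values.

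**Table 1.** Approximation thresholds for $\theta\le\theta^*(\sigma)$, assuming P ≠ NP.

| $\sigma$ | $\theta^*(\sigma)$ | $k=2$ | $k=3$ | $k=\infty$ |
|---|---|---|---|---|
| 0.25 | 0.75 | 3/4 | 3/4 | 3/4 |
| 0.30 | 1.02… | 7/10 | 7/10 | 7/10 |
| 0.50 | 2.91… | 1/2 | 1/2 | 1/2 |
| 0.75 | 10.44… | 1/2 | 5/12 | 1/3 |
| 1 | ∞ | 1/2 | 1/3 | 1/4 |

**Remark 1.** For $\sigma\le1/2$ we have $\tau_k(\sigma)=1-\sigma$ for every $k$. Within the range of part (a), the number of formats matters only when a channel can convert more than half of its customers.

**Remark 2.** If $\theta>\theta^*(\sigma)$, part (a) can still be applied with a larger conversion bound, but the two parts may no longer match. For example, with $\theta=1$ and $\sigma<0.3$, they place the threshold between $0.7$ and $1-\sigma$.

## 5. Approximation method

Let $\mu_c$ be a distribution over the feasible assortments of channel $c$, and put
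$$x_{cj}=\mathbb E_{\mu_c}[z_{cj}],\qquad y_c=\mathbb E_{\mu_c}[Y_c],\qquad o_{cj}=\mathbb E_{\mu_c}[Y_cz_{cj}].$$
We relax (1) to
$$F(\mu)=\sum_{c,j}a_{cj}o_{cj}+\sum_{c\ne d,\,j}b_{cdj}t_{cdj},$$
where
$$t_{cdj}=\min\big\{x_{dj},\ y_c-o_{cj},\ y_c-\beta(1-x_{dj})\big\}.\tag{4}$$
By (2), $F$ equals $\Pi$ when every $\mu_c$ is a point mass.

**Proposition 1.** *Distributions with polynomial-size supports and $F(\mu)\ge(1-\varepsilon)\,\mathrm{OPT}$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

Appendix A gives the procedure. We round its output in two steps.

1. Choose the *active* channels. For finite $k$, activate a uniformly random set of $m$ formats, where $m$ attains $\tau_k(\sigma)$. For $k=\infty$, activate channels independently with probability $\min\{1,1/(2\sigma)\}$.
2. Each active channel independently draws its assortment from $\mu_c$. Each inactive channel offers nothing.

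**Proposition 2.** *If $\theta\le\theta^*(\sigma)$, the expected profit is at least $\tau_k(\sigma)F(\mu)$. Feasible assortments with at least this profit can be found deterministically in polynomial time.*

The proof is in Appendix B. Independent draws lose cross-channel sales in two ways: the home channel may offer a substitute, or it may offer the product itself. The first loss determines $\tau_k(\sigma)$. The second is offset by home sales of that product, and this is where the diversion bound is used. Propositions 1 and 2 prove Theorem 1(a).

## 6. Hardness of approximation

Both of our reductions use a simpler auxiliary problem. In an *ownership instance*, each channel $c$ has a level $\operatorname{lev}(c)\in\{1,\dots,K\}$, and each product $j$ has an owner $\operatorname{own}(j)\in\mathcal C$. There are spillover profits $b_{cj}\ge0$, which may be positive only if $\operatorname{lev}(\operatorname{own}(j))>\operatorname{lev}(c)$. Channels are of two kinds:

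- An *ordinary* channel has a home profit $a_c>0$ and room for one product.
- A *supplier* has $a_c=0$, has $b_{cj}=0$ for all $j$, and has room for $L_c$ products.

Channels may offer only products that they own. Let $\varphi_c=1$ if $c$ offers something and $\varphi_c=0$ otherwise. The objective is
$$V=\sum_c\Big(a_c\varphi_c+(1-\sigma\varphi_c)\sum_{j\text{ offered}}b_{cj}\Big),\tag{5}$$
and its maximum is $V^*$.

**Proposition 3.** *Let $\sigma\in(0,1)$ and $\theta\in(0,1]$ be rational. An ownership instance can be converted in polynomial time into a MAM instance with the same channels and capacities, conversion bound $\sigma$, diversion bound $\theta$ and channel-independent unit profits. Customers of $c$ switch only to owners of products with $b_{cj}>0$, and*
$$V^*\le\mathrm{OPT}\le V^*+\theta^{-1}\sum_c\max_jb_{cj}.$$

We prove this in Appendix C and deduce Theorem 1(b) in Appendix D. In the hard instances, a small hidden set of channels generates the demand that all the others should serve. Emptying just these shelves earns almost 1. Without such a set, channels that stock something and channels that send customers behave almost like independent samples. If a fraction $p$ of the shelves is stocked, the profit in the case $k=\infty$ is then at most about $p(1-\sigma p)$.

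## 7. One online store and a chain of physical stores

A *star instance* has an online channel $0$ and any number of stores. Customers may switch between the online channel and a store in either direction, but not between stores. Every channel, including the online one, may have limited capacity.

**Theorem 2.** *Fix a rational $\sigma\in(0,1]$ and $\theta\in(0,\infty]$. Consider star instances with conversion bound $\sigma$ and diversion bound $\theta$, and let $\varepsilon>0$.*

*(a) If $\sigma\ge1/2$ and $\theta\le\sigma$, profit $(1-\varepsilon)\,\mathrm{OPT}/(1+\sigma)$ can be guaranteed deterministically, in time polynomial in the input size and $1/\varepsilon$.*

*(b) Under ETH, no polynomial-time algorithm guarantees the ratio $1/(1+\sigma)+\varepsilon$, even with channel-independent unit profits.*

The two parts are proved in Appendices E and F. A star instance has two formats. Theorems 1(a) and 2(b) therefore also show that, under ETH, star instances with no restriction on conversion or diversion have threshold exactly $1/2$.

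## 8. Conclusions and future work

Shelf-space planning under the MAM admits a constant guarantee for any number of channels. Unless P = NP, the threshold is $1/4$ in general and $\tau_k(\sigma)$ whenever $\theta\le\theta^*(\sigma)$. The difficulty comes from the interaction between channels, since it persists when each shelf holds a single product.

These are worst-case statements. The hard instances use widely spread product prices, and emptying shelves is a device for securing the guarantee rather than a recommendation for typical data. We have not determined the threshold for $\theta>\theta^*(\sigma)$, or for star instances outside the ranges of Section 7. Moreover, Theorem 2(b) uses a capacity limit in the online channel. A better ratio may be achievable when only the stores are constrained.

## Appendix A. Proof of Proposition 1

Set $b_{cdj}=0$ whenever $j$ does not fit in channel $d$. This changes neither $\Pi$ nor $F$. Let $\Omega$ be the set of triples $e=(c,d,j)$ with $b_e>0$. Offering only $j$ in $d$, and nothing elsewhere, shows that $b_e\le\mathrm{OPT}$. Hence $B:=\sum_eb_e\le|\Omega|\,\mathrm{OPT}$.

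For $e=(c,d,j)$, let
$$\ell_e(\mathbf S)=\big(z_{dj},\ Y_c(1-z_{cj}),\ Y_c-\beta+\beta z_{dj}\big)\in[0,1]^3.$$
Given probability vectors $\lambda_e\in\mathbb R^3$, define
$$G(\mathbf S,\lambda)=\sum_{c,j}a_{cj}Y_cz_{cj}+\sum_eb_e\langle\lambda_e,\ell_e(\mathbf S)\rangle.$$
Each entry of $\ell_e$ is at least $Y_c(1-z_{cj})z_{dj}$. An optimal solution $\mathbf S^*$ therefore satisfies $G(\mathbf S^*,\lambda)\ge\mathrm{OPT}$ for every $\lambda$.

**Responding to a given $\lambda$.** The function $G+\beta\sum_eb_e\lambda_{e3}$ is a sum over channels of terms
$$H_1(S_c)+H_2(S_c)/H_3(S_c),\qquad H_3=1/Y_c.$$
Each $H_i$ is a nonnegative constant plus one nonnegative contribution per product. That contribution depends only on whether the product is offered.

Fix $\delta\in(0,1)$. In each channel, process the products one at a time, extending a list of feasible partial assortments in both possible ways. Group the results by their three partial sums, using geometric intervals of ratio $1+\delta/(2n)$ and a separate class for zero. In each group keep a member that uses the least space. The number of groups is polynomial in the encoding length and $1/\delta$.

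By induction on the products, every feasible assortment has a representative in the final list that uses no more space and whose three sums agree with its own within a factor $(1+\delta/(2n))^n\le e^{\delta/2}$. The representative retains at least a fraction $e^{-\delta}\ge1-\delta$ of its value.

Choose the best listed assortment in each channel. The shifted objective at $\mathbf S^*$ is at most $\mathrm{OPT}+2B$, so the result $\mathbf S$ satisfies
$$G(\mathbf S,\lambda)\ge\mathrm{OPT}-\delta(\mathrm{OPT}+2B).\tag{A.1}$$

**Updating $\lambda$.** Run $T$ rounds, where $T$ is a perfect square, starting from uniform vectors $\lambda^1_e$. In round $i$, compute the response $\mathbf S^i$ to $\lambda^i$. Obtain $\lambda_e^{i+1}$ by projecting $\lambda_e^i-T^{-1/2}\ell_e(\mathbf S^i)$ onto the simplex. Encoding lengths remain polynomial.

For linear losses, projected gradient descent with step $\eta$ has regret at most $D^2/(2\eta)+\eta M^2T/2$, where $D$ is the diameter of the domain and $M$ bounds the gradient norms (Zinkevich, 2003). Here $D^2=2$ and $M^2=3$, so the regret is at most $3\sqrt T$.

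Let $\mu_c$ be the empirical distribution of $S_c^1,\dots,S_c^T$. The average of the vectors $\ell_e(\mathbf S^i)$ consists of the three entries in (4). Thus
$$\frac1T\sum_i\langle\lambda_e^i,\ell_e(\mathbf S^i)\rangle\le t_e+\frac3{\sqrt T}.$$
Combining this with (A.1) gives
$$F(\mu)\ge\Big(1-\delta(1+2|\Omega|)-\frac{3|\Omega|}{\sqrt T}\Big)\mathrm{OPT}.$$
Values of $1/\delta$ and $T$ that are polynomial in $|\Omega|$ and $1/\varepsilon$ suffice. ∎

## Appendix B. Proof of Proposition 2

Put $\kappa=(1-\sqrt\sigma)/(1+\sqrt\sigma)$. The assumption $\theta\le\theta^*(\sigma)$ gives
$$\kappa\sum_{d\ne c}b_{cdj}\le\sigma a_{cj}.\tag{B.1}$$
When $\sigma=1$, this holds because $\kappa=0$.

Fix $(c,d,j)$ and write $x=x_{dj}$, $y=y_c$, $o=o_{cj}$ and $t=t_{cdj}$. We claim that
$$x(y-o)+\kappa o\ge\beta t.\tag{B.2}$$
If $x\ge\beta$, this follows from $y-o\ge t\ge0$. If $x\le\kappa$, the left side is at least $xy\ge\beta x\ge\beta t$.

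Suppose that $\kappa<x<\beta$. Since $\kappa\beta=(1-\sqrt\sigma)^2$,
$$\kappa\beta(1-x)-x(\beta-x)=(x-1+\sqrt\sigma)^2\ge0.$$
Using all three bounds in (4), we obtain
$$\begin{aligned}x(y-o)+\kappa o&=(x-\kappa)(y-o)+\kappa y\\&\ge(x-\kappa)t+\kappa\big(t+\beta(1-x)\big)\\&\ge xt+x(\beta-x)\\&\ge xt+t(\beta-x)=\beta t.\end{aligned}$$
This proves (B.2).

Let $p_1$ be the probability that a channel is active. Let $p_2$ be the probability that two channels linked by switching are both active. Neither probability depends on the channels, and the activation rule gives
$$\tau:=\tau_k(\sigma)=p_1-\sigma p_2=(p_1-p_2)+\beta p_2.$$
The expected profit is
$$p_1\sum_{c,j}a_{cj}o_{cj}+\sum_{c\ne d,\,j}b_{cdj}\,x_{dj}\big[(p_1-p_2)+p_2(y_c-o_{cj})\big].$$
Substitute $p_1=\tau+\sigma p_2$ in the first sum and apply (B.1). The expected profit is then at least
$$\tau\sum_{c,j}a_{cj}o_{cj}+\sum_{c\ne d,\,j}b_{cdj}\Big[(p_1-p_2)x_{dj}+p_2\big(x_{dj}(y_c-o_{cj})+\kappa o_{cj}\big)\Big].$$
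By (B.2) and $x_{dj}\ge t_{cdj}$, each bracket is at least $\tau t_{cdj}$. This gives the bound $\tau F(\mu)$.

To derandomize, enumerate the sets of active formats if $k$ is finite. The remaining choices are independent across channels, as they are for $k=\infty$. Each term of (1) involves at most two channels, so conditional expectations are computable in polynomial time. Fix the assortments one at a time without decreasing the expectation. ∎

## Appendix C. Proof of Proposition 3

Give every product unit size. Choose an integer $P\ge1$ such that $P\ge\sum_jb_{cj}/(\theta a_c)$ for every ordinary channel $c$. In all channels, product $j$ has unit profit $r_j=P^{\operatorname{lev}(\operatorname{own}(j))}$.

A supplier has no customers. We give it $v_0^{(c)}=1$ and set all its other weights to zero.

For an ordinary channel $c$, set $\Lambda^{(c)}=a_c/(\sigma P^{\operatorname{lev}(c)})$. Products owned by $c$ have $v_j^{(c)}=\sigma/\beta$ and $u_j^{(c)}=w_j^{(c)}=0$. For any other product, customers switch only to its owner, with
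$$u_j^{(c)}=\frac{b_{cj}}{\Lambda^{(c)}r_j},\qquad v_j^{(c)}=\frac{u_j^{(c)}}\theta,\qquad w_j^{(c)}=v_j^{(c)}-u_j^{(c)}.$$
By the level condition, these values $v_j^{(c)}$ sum to at most $\sigma\sum_jb_{cj}/(\theta a_cP)\le\sigma$. We can therefore choose $v_0^{(c)}>0$ so that $D_c(\emptyset)=1$. Condition (3) holds by construction.

Let $B_c$ be the sum of $b_{cj}$ over the products offered by their owners. An ordinary channel has three options.

- If it offers nothing, its customers generate profit $B_c$.
- If it offers one of its own products, then $D_c=1/\beta$. Its conversion rate is $\sigma$, and its customers generate $a_c+\beta B_c$.
- If it offers another channel's product $j$, then $D_c=1$. Its conversion rate is at most $\sigma$, and its customers generate at most $B_c+b_{cj}/\theta$.

Thus the conversion bound holds. The first two options reproduce (5), so $V^*\le\mathrm{OPT}$.

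Conversely, take an optimal MAM solution and remove every product offered by a non-owner. No $B_c$ changes, and the loss is at most $\theta^{-1}\sum_c\max_jb_{cj}$. ∎

## Appendix D. Proof of Theorem 1(b)

The instance classes grow with $\sigma$ and $\theta$, and $\tau_k$ is continuous. We may therefore assume that $\sigma<1$ and that $\theta\le1$ is rational. In this appendix, $u$ and $v$ denote vertices.

A *Label Cover* instance consists of a biregular bipartite graph, a left label set $\Sigma$, a right label set $\{1,\dots,R\}$ with $R\ge2$, and a map $\pi_{uv}:\Sigma\to\{1,\dots,R\}$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. We use the following form of the PCP and parallel repetition theorems (Feige, 1998; Raz, 1998).

*For every $\gamma>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\gamma$ can. This holds with degrees and label sets bounded by a constant depending on $\gamma$.*

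**Construction.** Fix integers $q\ge2$ and $h\ge1$. There is an ordinary channel $(i,f,v,\omega)$ for every level $i\in\{1,\dots,2^h\}$, format $f\in\{1,\dots,k\}$, right vertex $v$ and string $\omega\in\{0,\dots,q-1\}^R$. For $k=\infty$, the index $f$ takes a single value.

This channel owns one product for each function $j$ from the neighbors of $v$ to $\Sigma$. Its home profit is $1/(qK)$.

To define the spillover profits, make four independent draws.

1. View the levels, in order, as the leaves of a complete binary tree. Pick a uniform depth in $\{0,\dots,h-1\}$ and a uniform node $\nu$ at that depth. Independently pick a uniform leaf $i$ of its left subtree and a uniform leaf $i'$ of its right subtree.
2. Pick a uniform ordered pair $(f,g)$ of distinct formats. For $k=\infty$, take $f=g$.
3. Pick a uniform left vertex $u$ and two independent uniform neighbors $v,v'$.
4. Pick independent uniform strings $\omega,\omega'$.

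Call $(i,f,v,\omega)$ the *sender* and $(i',g,v',\omega')$ the *receiver*. Set
$$b_{cj}=q\,\Pr\big[\text{sender}=c,\ \text{receiver}=\operatorname{own}(j),\ \omega_{\pi_{uv}(j(u))}=0\big].$$
Since $i<i'$, this is an ownership instance. It has polynomial size and respects the formats.

The string $\omega'$ is independent of the sender, so $b_{cj}\le q^{1-R}\Pr[\text{sender}=c]$. Proposition 3 therefore gives
$$V^*\le\mathrm{OPT}\le V^*+\frac1{\theta q}.\tag{D.1}$$
Home profits contribute at most $1/q$ to (5). The remaining part is
$$W=\mathbb E\Big[\varphi_{\text{receiver}}\cdot q\,\mathbb 1\{\omega_{\pi_{uv}(j(u))}=0\}\,(1-\sigma\varphi_{\text{sender}})\Big],\tag{D.2}$$
where $j$ is the product offered by the receiver. The integrand is zero if the receiver offers nothing.

**Satisfiable instances.** Take a labeling that satisfies all edges. Leave $(i,f,v,\omega)$ empty if the entry of $\omega$ indexed by the label of $v$ is zero. Every other channel offers the product that lists the labels of the neighbors of its vertex. Whenever the indicator in (D.2) equals 1, the sender is empty. Hence $W=1-1/q$.

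**Instances of value at most $\gamma$.** Fix any solution of the ownership instance. The functions $\chi_\rho(\omega)=q\mathbb 1\{\omega_\rho=0\}-1$, for $\rho=1,\dots,R$, are orthogonal and have squared norm $q-1$. Put
$$\Delta_{ifv}(\rho)=\mathbb E_\omega\big[\varphi_{(i,f,v,\omega)}\chi_\rho(\omega)\big].$$
Bessel's inequality gives $\sum_\rho\Delta_{ifv}(\rho)^2\le q$. With $v$ ranging uniformly over the neighbors of $u$, define
$$p_{if}(u)=\mathbb E_{v,\omega}\big[\varphi_{(i,f,v,\omega)}\big],\qquad e_{if}(u)=\max_{l\in\Sigma}\mathbb E_v\big|\Delta_{ifv}(\pi_{uv}(l))\big|.$$

Fix $i$ and $f$. Give each $u$ a label attaining this maximum. Label each $v$ at random, choosing $\rho$ with probability at least $\Delta_{ifv}(\rho)^2/q$. By Jensen's inequality, the expected fraction of satisfied edges is at least $(\mathbb E_ue_{if}(u))^2/q$. Therefore
$$\mathbb E_u\,e_{if}(u)\le\sqrt{q\gamma}.$$

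In (D.2), condition on everything except $v$ and $\omega$. The label $j(u)$ is then fixed, and the factor multiplying $\varphi_{\text{receiver}}$ has mean at most $1-\sigma p_{if}(u)+e_{if}(u)$. Averaging over the remaining draws gives
$$W\le\mathbb E\big[p_{i'g}(u)\,(1-\sigma p_{if}(u))\big]+\sqrt{q\gamma}.\tag{D.3}$$

Now fix $u$. For a node $\nu$, let $\bar p_f(\nu)$ be the average of $p_{if}(u)$ over the leaves below it. Write the averages at its left and right children as $\bar p_f(\nu)+\zeta_f(\nu)$ and $\bar p_f(\nu)-\zeta_f(\nu)$.

Along a uniformly random path from the root to a leaf, $\bar p_f$ is a martingale in $[0,1]$. Its expected squared increments thus sum to at most $1/4$. For the node drawn in step 1, it follows that $\mathbb E|\zeta_f(\nu)|\le1/(2\sqrt h)$.

Given $u,\nu,f,g$, the expectation in (D.3) equals
$$(\bar p_g-\zeta_g)\big(1-\sigma(\bar p_f+\zeta_f)\big)\le\bar p_g(1-\sigma\bar p_f)+|\zeta_g|+|\zeta_f|.$$
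For finite $k$, the average of $\bar p_g(1-\sigma\bar p_f)$ over $f\ne g$ is affine in each coordinate of $\bar p\in[0,1]^k$. Its maximum is attained at a vertex and equals $\tau_k(\sigma)$. For $k=\infty$, the same bound holds by definition. Hence
$$W\le\tau_k(\sigma)+h^{-1/2}+\sqrt{q\gamma}.$$

By (D.1), it is NP-hard to distinguish $\mathrm{OPT}\ge1-1/q$ from
$$\mathrm{OPT}\le\tau_k(\sigma)+\frac1{\sqrt h}+\sqrt{q\gamma}+\frac1q+\frac1{\theta q}.$$
Choosing $q$ and $h$ large, and then $\gamma$ small, completes the proof. ∎

## Appendix E. Proof of Theorem 2(a)

Put $\alpha=1/(1+\sigma)$, so that $1-\alpha=\sigma\alpha$. Let $\mathbf S^*$ be optimal.

**A stronger relaxation.** Guess $\gamma=(1+\varepsilon)^{-i}$, with $i\ge0$ an integer, such that $\gamma/(1+\varepsilon)\le Y_0(S_0^*)\le\gamma$. Since $Y_0(S_0^*)\ge Y_0(\mathcal N)$, there are polynomially many candidates. We try them all and keep the best result.

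Run the procedure of Appendix A with $\delta\le\varepsilon$ and two changes:

- For triples $(0,d,j)$, replace the first entry of $\ell_e$ by $\gamma z_{dj}$, and the first entry in (4) by $\gamma x_{dj}$.
- Discard from the final list of channel 0 all assortments with $Y_0<\gamma/(1+\varepsilon)^2$.

We still have $G(\mathbf S^*,\lambda)\ge\mathrm{OPT}$, and the representative of $S_0^*$ is not discarded. The same proof gives $F(\mu)\ge(1-\varepsilon)\mathrm{OPT}$ for the modified $F$. In addition,
$$t_{0dj}\le\gamma x_{dj}\le(1+\varepsilon)^2y_0x_{dj}.\tag{E.1}$$

**Rounding.** Channel 0 is always active. Store $c$ is active independently with probability $p_c$, where $p_c=1$ if $y_c\ge\alpha$ and $p_c=(1-\alpha)/(1-y_c)$ otherwise. Since $y_c\ge\beta$, we have $p_c\ge\alpha$. Active channels draw independently from their distributions.

**Online customers.** Since $\theta\le\sigma$, we have $(1-\alpha)a_{0j}\ge\alpha\sum_db_{0dj}$. The expected profit from online customers who buy product $j$ is therefore at least
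$$\alpha a_{0j}o_{0j}+\alpha\sum_db_{0dj}\big[o_{0j}+x_{dj}(y_0-o_{0j})\big].$$
Each bracket is at least $x_{dj}y_0$, which is at least $t_{0dj}/(1+\varepsilon)^2$ by (E.1).

**Store customers.** Fix a store $c$ and a product $j$. Write $p=p_c$, $x=x_{0j}$, $y=y_c$, $o=o_{cj}$ and $t=t_{c0j}$. The corresponding expected profit is
$$p\,a_{cj}o+b_{c0j}\,x\big(1-p+p(y-o)\big).$$
We show that it is at least $\alpha(a_{cj}o+b_{c0j}t)$. As $a_{cj}\ge b_{c0j}/\sigma$, it suffices to prove
$$x\big(1-p+p(y-o)\big)+\frac{p-\alpha}\sigma\,o\ge\alpha t.\tag{E.2}$$

Suppose first that $y\ge\alpha$. The left side is $x(y-o)+\alpha o$. If $x\ge\alpha$, use $y-o\ge t$. Otherwise the left side is at least $xy\ge\alpha t$.

Now suppose that $y<\alpha$, and write $y=\beta+\sigma\eta$ with $0\le\eta<1$. Then $1-p+py=\alpha$ and $\alpha=(1-\eta)p$. Since $\sigma\le1$, inequality (E.2) follows from
$$(1-\eta)(x-t)\ge(x-\eta)o.\tag{E.3}$$
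This is immediate if $x\le\eta$. If $x>\eta$, the last two bounds in (4) give
$$x-t\ge\sigma(x-\eta)+\big(o-\beta(1-x)\big)^+.$$
We have $(1-\eta)\sigma\ge\beta(1-x)$ because $\sigma\ge1/2$. We also have $1-\eta\ge x-\eta$. Hence
$$(1-\eta)(x-t)\ge(x-\eta)\Big[\beta(1-x)+\big(o-\beta(1-x)\big)^+\Big]\ge(x-\eta)o,$$
which is (E.3).

The total expected profit is at least $\alpha F(\mu)/(1+\varepsilon)^2$. Derandomize by conditional expectations and rescale $\varepsilon$. ∎

## Appendix F. Proof of Theorem 2(b)

As in Appendix D, assume that $\sigma<1$ and that $\theta\le1$ is rational.

Under ETH, 3-SAT cannot be decided in time $2^{o(s)}$, where $s$ is the number of clauses (Impagliazzo, Paturi, & Zane, 2001). Dinur (2007) gives a polynomial-time reduction to 3-SAT formulas with $N\le s(\log s)^{O(1)}$ clauses and a constant gap $\eta\in(0,1)$. Satisfiable formulas remain satisfiable, and otherwise at most $(1-\eta)N$ clauses can be satisfied.

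Form the usual graph on the $3N$ literal occurrences, joining two occurrences if they share a clause or contradict each other. We obtain a constant $C\ge1$ such that, under ETH, the following cases cannot be distinguished in time $2^{O(N/\ln^CN)}$:

- **Yes:** the graph has an independent set of size $N$.
- **No:** every independent set has size at most $(1-\eta)N$.

Let $U$ be the vertex set. Choose integers $\ell=\Theta(N/\ln^{C+1}N)$ and $m=\lceil N^{1/3}\rceil$. Let $J\subseteq U^\ell$ consist of the tuples in which no two entries are adjacent, with repetitions allowed. For $j\in J$, let $\xi_j\in U^m$ be obtained by reading $m$ independent uniform positions of $j$.

**Lemma F.1.** *Fix $\delta\in(0,1)$ and $M\ge1$, and let $N$ be sufficiently large. In the No case, for every $W\subseteq U^m$ with $|W|\le MN^m$, fewer than $\delta N^\ell$ tuples $j\in J$ satisfy $\Pr[\xi_j\in W]\ge\delta$.*

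*Proof.* Suppose that the set $\mathcal T$ of such tuples has size at least $\delta N^\ell$. It is invariant under permutations of positions, so a uniform element $X$ of $\mathcal T$ has exchangeable entries. Using natural logarithms, put
$$h_i=H(X_i\mid X_1,\dots,X_{i-1})-\ln N.$$
Then $\ln3\ge h_1\ge\dots\ge h_\ell$ and
$$\sum_{i=1}^\ell h_i\ge\ln\delta.\tag{F.1}$$

*Step 1: $h_m\le N^{-1/7}$.* Fix $j\in\mathcal T$, and let $Q$ be the Hamming distance from $\xi_j$ to $W$. Changing one sampled position changes $Q$ by at most 1. By the inequality of McDiarmid (1989), a deviation of $Q$ from its mean by at least $a$ in a given direction has probability at most $e^{-2a^2/m}$.

Since $\Pr[Q=0]\ge\delta$, we get $\mathbb EQ\le\sqrt{m\ln N}$ for large $N$. Hence $\Pr[Q>r]\le N^{-2}$, where $r=\lceil2\sqrt{m\ln N}\rceil$.

Let $W'$ be the set of tuples within distance $r$ of $W$. Then $|W'|\le MN^m(3Nm)^r$. The sampled positions are distinct with probability at least $1-m^2/\ell\ge1/2$. Conditional on this event, $\xi_X$ has the law of $(X_1,\dots,X_m)$. So $(X_1,\dots,X_m)$ lies outside $W'$ with probability at most $2N^{-2}$, and
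$$H(X_1,\dots,X_m)\le\ln2+\ln|W'|+2N^{-2}m\ln(3N).$$
It follows that $mh_m\le\sum_{i\le m}h_i\le O(\sqrt m\ln^{3/2}N)$, which proves the claim.

*Step 2: there is a constant $c_0>0$, depending only on $\eta$, such that $h_i-h_{i+1}\ge c_0/N$ whenever $i<\ell$ and $h_i\ge-\eta/4$.* By exchangeability,
$$h_i-h_{i+1}=I(X_i;X_{i+1}\mid X_1,\dots,X_{i-1}).$$
Given the first $i-1$ entries, let $\pi$ be the common law of $X_i$ and $X_{i+1}$. Let $e(\pi)$ be the probability that two independent samples from $\pi$ are adjacent. The entries $X_i$ and $X_{i+1}$ are never adjacent, so their mutual information given this prefix is at least $-\ln(1-e(\pi))\ge e(\pi)$.

The random variable $H(\pi)-\ln N$ is at most $\ln3$ and has mean at least $-\eta/4$. It is therefore at least $-\eta/2$ with probability at least $\eta/8$. Consider such a $\pi$.

Choose a constant $\zeta\in(0,1/2)$ so small that
$$H_2(\zeta)+\zeta\ln3-\tfrac34\eta(1-\zeta)<-\eta/2,$$
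where $H_2$ is the binary entropy. Let $A$ be the set of vertices with $\pi$-mass at least $\zeta/(3N)$. The mass outside $A$ is at most $\zeta$. If $|A|<(1-3\eta/4)N$, conditioning on membership in $A$ bounds $H(\pi)-\ln N$ by the left side above, a contradiction. So $|A|\ge(1-3\eta/4)N$.

The vertices of $A$ left uncovered by a maximal matching within $A$ are independent. This matching thus has at least $\eta N/8$ edges, and $e(\pi)\ge\eta\zeta^2/(36N)$. We may take $c_0=\eta^2\zeta^2/288$.

*Step 3.* Since $\ell/N\to0$, we have $c_0\ell/N<\eta/4$ for large $N$. Steps 1 and 2 and monotonicity give, by induction,
$$h_i\le N^{-1/7}-c_0(i-m)/N\qquad(m\le i\le\ell).$$
Consequently,
$$\sum_{i=1}^\ell h_i\le m\ln3+\ell N^{-1/7}-\frac{c_0(\ell-m)^2}{2N}.$$
The right side tends to $-\infty$, contradicting (F.1). ∎

**Construction.** Fix a rational $\delta\in(0,1)$, and put $L=N^\ell$ and $Z=\lceil N^m/\delta\rceil$. Take a family $\Psi$ of maps $U^m\to\{1,\dots,Z\}$ in which any two distinct arguments collide with probability at most $1/Z$. Such a family can be constructed in time polynomial in $|U|^m$ (Carter & Wegman, 1979).

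The online channel is a supplier at level 2. It owns the products $J$ and has capacity $L$. For each $\psi\in\Psi$ and $z\in\{1,\dots,Z\}$, there is an ordinary store at level 1. The store owns one private product, has home profit $\sigma$, and has spillover profits
$$b_{(\psi,z),j}=\frac ZL\Pr[\psi(\xi_j)=z]\qquad(j\in J).$$
All other spillover profits are zero.

Proposition 3 turns this into a star instance, with an error of at most $Z/(\theta L)=o(1)$ per store. The whole construction takes time $2^{O(\ell\ln N)}=2^{O(N/\ln^CN)}$.

Given an online assortment $T\subseteq J$, write $B=\sum_{j\in T}b_{(\psi,z),j}$. By (5), the best profit of store $(\psi,z)$ is $\max\{B,\ \sigma+\beta B\}$. Expectations below are over a uniformly random store.

**Yes case.** Let $I$ be an independent set of size $N$, and offer $T=I^\ell$. Then $\mathbb EB=1$. Every $\xi_j$ with $j\in T$ lies in $I^m$, so $B>0$ for at most a fraction $N^m/Z\le\delta$ of the stores. Leave these stores empty and stock the others. The average profit per store is at least $1+\sigma(1-\delta)$.

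**No case.** Let $|T|\le L$. Define a measure on $U^m$, of total mass at most 1, by
$$\nu(\xi)=\frac1L\sum_{j\in T}\Pr[\xi_j=\xi].$$
Then $B=Z\,\nu(\psi^{-1}(z))$.

Put $M=2/\delta^3$ and $W=\{\xi:\nu(\xi)>1/(MN^m)\}$. We have $|W|\le MN^m$, so Lemma F.1 gives $\nu(W)\le2\delta$. Split $B=B_1+B_2$ according to the mass inside and outside $W$. Then $\mathbb EB_1\le2\delta$ and $\mathbb EB_2\le1$. The collision bound gives
$$\mathbb EB_2^2\le Z\sum_{\xi\notin W}\nu(\xi)^2+(\mathbb EB_2)^2.$$
Thus $\operatorname{Var}B_2\le Z/(MN^m)\le\delta^2$. Finally,
$$\max\{B,\ \sigma+\beta B\}\le1+(B-1)^+\le1+B_1+|B_2-\mathbb EB_2|,$$
so the average profit per store is at most $1+3\delta$.

The ratio between the optimal MAM profits in the No and Yes cases is at most
$$\frac{1+3\delta+o(1)}{1+\sigma(1-\delta)}.$$
For small $\delta$ and large $N$, this is below $1/(1+\sigma)+\varepsilon$. A polynomial-time algorithm with that ratio would distinguish the two cases in time $2^{O(N/\ln^CN)}$, contradicting ETH. ∎

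## References

Aaronson, S., Impagliazzo, R., & Moshkovitz, D. (2014). AM with multiple Merlins. *Proceedings of CCC*, 44–55.

Alon, N., Bollobás, B., Gyárfás, A., Lehel, J., & Scott, A. (2007). Maximum directed cuts in acyclic digraphs. *Journal of Graph Theory, 55*(1), 1–13.

Austrin, P., & Mossel, E. (2009). Approximation resistant predicates from pairwise independence. *Computational Complexity, 18*(2), 249–271.

Berbeglia, G., & Joret, G. (2020). Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica, 82*(4), 681–720.

Braverman, M., Ko, Y. K., Rubinstein, A., & Weinstein, O. (2017). ETH hardness for densest-k-subgraph with perfect completeness. *Proceedings of SODA*, 1326–1341.

Carter, J. L., & Wegman, M. N. (1979). Universal classes of hash functions. *Journal of Computer and System Sciences, 18*(2), 143–154.

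Désir, A., Goyal, V., & Zhang, J. (2022). Capacitated assortment optimization: Hardness and approximation. *Operations Research, 70*(2), 893–904.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM, 54*(3), Article 12.

Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory, 5*(3), Article 12.

Dzyabura, D., & Jagabathula, S. (2018). Offline assortment optimization in the presence of an online channel. *Management Science, 64*(6), 2767–2786.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM, 45*(4), 634–652.

Freund, Y., & Schapire, R. E. (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior, 29*, 79–103.

Gallego, G., Ratliff, R., & Shebalov, S. (2015). A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research, 63*(1), 212–232.

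Impagliazzo, R., Levin, L. A., & Luby, M. (1989). Pseudo-random generation from one-way functions. *Proceedings of STOC*, 12–24.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences, 63*(4), 512–530.

Lo, V., & Topaloglu, H. (2022). Omnichannel assortment optimization under the multinomial logit model with a features tree. *Manufacturing & Service Operations Management, 24*(2), 1220–1240.

Manurangsi, P. (2017). Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. *Proceedings of STOC*, 954–961.

McCormick, G. P. (1976). Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming, 10*, 147–175.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in combinatorics* (pp. 148–188). Cambridge University Press.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing, 27*(3), 763–803.

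Rusmevichientong, P., Shmoys, D., Tong, C., & Topaloglu, H. (2014). Assortment optimization under the multinomial logit model with random choice parameters. *Production and Operations Management, 23*(11), 2023–2039.

Vasilyev, A., Maier, S., & Seifert, R. W. (2023). Assortment optimization using an attraction model in an omnichannel environment. *European Journal of Operational Research*. doi:10.1016/j.ejor.2022.08.002.

Vasilyev, A., Maier, S., & Seifert, R. W. (2025). Optimizing omnichannel assortments and inventory provisions under the multichannel attraction model. *European Journal of Operational Research*.

Woeginger, G. J. (2000). When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing, 12*(1), 57–74.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of ICML*, 928–936.
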